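# An odds ratio threshold for backfitting in varying-coefficient additive models with longitudinal covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spline estimator of a varying-coefficient additive model minimizes a non-convex criterion and is computed by backfitting. For continuous positive design densities, it is determined how far the distribution of a longitudinal covariate may drift before this computation can fail. The relevant quantity is the largest odds ratio $\Theta$ between time and covariate value, and its critical value is 9. Suppose that $\Theta<9$, and that there is one covariate or the covariates are independent, or very weakly dependent, at each time. Then, for every regression function with nonzero components, the criterion has exactly one locally optimal fit with probability tending to one. If $\Theta>9$, then under any dependence among the covariates there is a regression function for which backfitting from the additive fit is inconsistent. Both statements hold design by design. The same argument shows that least squares with positive entrywise weights has no spurious local minimizer for any rank-one target if and only if all odds ratios of the weights are at most 9.

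*Keywords:* B-splines; Backfitting; Longitudinal data; Non-convex optimization; Odds ratio; Weighted low-rank approximation

## 1. Introduction

In longitudinal studies the effect of a covariate is often nonlinear and also changes with time. The varying-coefficient additive model (VCAM) of Zhang and Wang (2015) describes both features with univariate functions. Zhang et al. (2020) extended it to sparsely observed responses and time-dependent covariates $\mathbf Z(t)=(Z_1(t),\dots,Z_d(t))$. With all variables scaled to $[0,1]$, the regression function is

$$m(t,\mathbf z)=\beta_0^*(t)+\sum_{k=1}^d\beta_k^*(t)\phi_k^*(z_k),\tag{1}$$

subject to

$$\int_0^1\beta_k^*(t)\,dt=1,\qquad\int_0^1\phi_k^*(z)\,dz=0\qquad(k=1,\dots,d).\tag{2}$$

They obtained univariate rates of convergence for the global minimizer of a spline least squares criterion. Because the criterion is not convex, they compute the estimate by backfitting, which for longitudinal covariates is started from an additive fit. Their theory leaves open whether the algorithm reaches the estimator. The method of Hu et al. (2021) avoids iteration by using a bivariate pilot estimate.

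What distinguishes a longitudinal covariate is that its distribution can move with time. We ask how far it can move before backfitting may miss the estimator. Let $q_k$ be the joint density of the measurement time $T$ and $Z_k(T)$, and define

$$\Theta=\max_{1\le k\le d}\ \max_{s,t,z,z'}\ \frac{q_k(s,z)\,q_k(t,z')}{q_k(s,z')\,q_k(t,z)}.\tag{3}$$

For time-invariant covariates that are independent of $T$, we have $\Theta=1$.

For continuous positive densities, the threshold is $\Theta=9$. Below it, if $d=1$ or the covariates are at most very weakly dependent at each time, the estimator is the only local minimizer for every regression function with nonzero components, with probability tending to one. Above it, *every* design admits a regression function for which backfitting from the additive fit is inconsistent, although the global minimizer is consistent.

The closest earlier results concern low-rank matrix recovery. Weighted rank-one approximation is NP-hard in general (Gillis and Glineur, 2011). For a rank-one target and a rank-one fit, spurious local minimizers are absent when the ratio of the upper to the lower restricted isometry constant is below 3. Zhang et al. (2019) proved this in the symmetric case, and McRae and Zhang (2026) give the current form, which covers asymmetric and noisy problems. The constant 3 is sharp in the worst case, as a $2\times2$ example shows (Zhu et al., 2018), but the condition is not necessary for a given problem. McRae (2026) relaxes the upper isometry requirement at the price of a smaller constant. Zhang et al. (2022) give sufficient conditions and necessary conditions for weighted rank-one problems in terms of a distance to degenerate instances.

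Our condition is both necessary and sufficient for each positive weight matrix, when all rank-one targets are considered. It shows that the known $2\times2$ example is the only obstruction. It contains the noiseless isometry guarantee for entrywise weights, and it covers weights whose isometry ratio is arbitrarily close to 9 under every rescaling of rows and columns.

Section 2 specifies the criterion and the algorithm, and Section 3 states the main results. Section 4 treats computation on both sides of the threshold. Examples are given in Section 5 and remaining questions in Section 6. Assumptions and proofs are in the appendix.

## 2. Methodology

We observe $(Y_{ij},T_{ij},\mathbf Z_{ij})$ for subjects $i=1,\dots,n$ and occasions $j=1,\dots,n_i$, and put $N=\sum_i n_i$. Each $(T_{ij},\mathbf Z_{ij})$ has the design density $p$. Write $\langle f,g\rangle=\int fgp$, with norm $\|\cdot\|$. Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the empirical versions, with weight $1/N$ for each observation. The Lebesgue norm is $\|\cdot\|_{L^2}$.

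Let $\mathcal B_k$ be the spline space for the $k$th coefficient function. Let $\mathcal N_k$ be the space of splines with integral zero used for the $k$th additive component. The estimator $\hat m$ minimizes $Q_n(f)=\|Y-f\|_n^2$ over

$$\mathcal M_n=\Big\{\beta_0+\sum_{k=1}^d\beta_k\phi_k:\ \beta_k\in\mathcal B_k,\ \phi_k\in\mathcal N_k\Big\}.$$

Since $Q_n$ depends only on the products, we drop the constraint $\int\beta_k=1$. A local minimizer under that constraint remains one without it, because nearby points can be rescaled.

A vector of spline coefficients is *stationary* if the gradient of $Q_n$ vanishes there. It is *second-order stationary* if the Hessian is also positive semidefinite. Every local minimizer is second-order stationary.

A *backfitting step* minimizes $Q_n$ over some of the factors, at most one from each product, with the others fixed. The *additive start*, Initialization 2 of Zhang et al. (2020), first fits the model with $\beta_1=\dots=\beta_d=1$. It then minimizes over $\beta_0,\dots,\beta_d$ with the resulting $\hat\phi_k^{\rm ini}$ fixed. Their pseudo-code centers and rescales after each update. We impose the centering within the least squares step and let rescaling preserve the products, so that no step increases $Q_n$.

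Besides $\Theta$, we use Yule's (1912) coefficient of colligation,

$$\tau=\frac{\sqrt\Theta-1}{\sqrt\Theta+1},$$

which is also the contraction coefficient of Birkhoff (1957). Thus $\Theta<9$ means $\tau<1/2$. Dependence among the covariates is measured by the smallest $\kappa$ such that

$$\Big|\operatorname{Var}_t\sum_k\psi_k(Z_k)-\sum_k\operatorname{Var}_t\psi_k(Z_k)\Big|\le\kappa\sum_k\operatorname{Var}_t\psi_k(Z_k)\tag{4}$$

for all $t$ and all square-integrable $\psi_k$, where $\operatorname{Var}_t$ is the variance given $T=t$. We have $\kappa=0$ if $d=1$, or if the covariates are pairwise independent given $T$.

## 3. Theoretical properties

We begin with designs below the threshold.

**Theorem 1** (*Uniqueness*). *Under Assumptions 1–4 in the appendix, suppose that $\Theta<9$ and $\kappa<(1-4\tau^2)/52$. With probability tending to one, $Q_n$ has a unique global minimizer $\hat m$ in $\mathcal M_n$, its factors can be normalized as in (2), and every second-order stationary point has fitted function $\hat m$. Moreover, $\|\hat m-m\|=o_p(1)$.*

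Hence results proved for the global minimizer apply to every local minimizer. For example, under their Assumptions 1–7, Theorem 2 of Zhang et al. (2020) gives the rate $\{(K_A+K_C)/n\}^{1/2}+\rho_A+\rho_C$. Here $K_A,K_C$ are the largest numbers of knots, and $\rho_A,\rho_C$ the uniform spline approximation errors, for the additive components and the coefficient functions.

The converse needs no condition on $\kappa$.

**Theorem 2** (*Inconsistency*). *Let $p$ be any density satisfying Assumption 1 with $\Theta>9$. There are a constant $c>0$ and a regression function $m$, with polynomial components satisfying Assumption 4, such that under Assumptions 2 and 3 the following hold with probability tending to one.*

*(a) $Q_n$ has a local minimizer $f$ with $\|f-m\|\ge c$.*

*(b) Every fit $f$ obtained from the additive start by backfitting steps, in any number and order, satisfies $\|f-m\|\ge c$.*

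*The global minimizer is nevertheless consistent.*

Theorems 1 and 2 classify all designs with $\kappa=0$, apart from those with $\Theta=9$. In the underlying finite problem the boundary can be decided too. For positive definite matrices, let $\operatorname{cond}(A,B)$ be the ratio of the largest to the smallest eigenvalue of $A^{-1}B$.

**Theorem 3** (*Exact characterization*). *Let $A_1,\dots,A_J$ be positive definite matrices of the same size, and let*

$$G(u,v)=\sum_{t=1}^J(u_tv-u_t^*v^*)^\top A_t\,(u_tv-u_t^*v^*).$$

*Every local minimizer of $G$ is global, for every target $(u^*,v^*)$, if and only if $\operatorname{cond}(A_s,A_t)\le9$ for all $s,t$. In particular, for positive weights $W_{ij}$, the criterion $\sum_{i,j}W_{ij}(u_iv_j-u_i^*v_j^*)^2$ has this property if and only if*

$$W_{ij}W_{i'j'}\le9\,W_{ij'}W_{i'j}\qquad\text{for all }i,i',j,j'.$$

**Remark 1.** The proof compares two times at once, whereas an isometry argument compares all times with one reference norm. At a stationary point other than the truth, the correlation $\rho_t$ between the fitted and true components must change sign or vanish. The odds ratio then forces a weighted mean of $\rho_t^2$ to be at most $\tau^2$, while nonnegative curvature requires it to be at least $1/4$. Along a line toward the truth, the profiled criterion is a positive combination of Cauchy densities. The reduction to pairs is therefore akin to criteria for unimodal mixtures (Kemperman, 1991; Došlá, 2009).

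## 4. Computational issues

### 4.1. Algorithm

Below the threshold, backfitting only needs protection against saddle points. The following standard safeguard provides it.

**Algorithm 1.** From any initial value, repeat these steps.

1. Rescale so that $\|\beta_k\|_{L^2}=\|\phi_k\|_{L^2}$ for $k\ge1$, setting both to zero if their product vanishes.
2. Compute three candidates: a backfitting sweep, an exact line search along the gradient, and an exact line search along an eigenvector for the smallest eigenvalue of the Hessian.
3. Move to the candidate with the smallest value of $Q_n$.

Each line search minimizes a polynomial of degree at most four.

**Corollary 1.** *Under the conditions of Theorem 1, with probability tending to one, the fits of Algorithm 1 converge to $\hat m$ from every initial value.*

### 4.2. Initialization

Above the threshold, the additive start should be replaced. One remedy uses a bivariate pilot, as Hu et al. (2021) do. Minimize $Q_n$ over the linear space

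$$\mathcal X_n=\mathcal B_0\oplus\bigoplus_{k=1}^d(\mathcal B_k\otimes\mathcal N_k),$$

and replace each bivariate component by its best rank-one approximation in $L^2$.

**Corollary 2.** *Under Assumptions 1–4, for any $\Theta$ and $\kappa$, cyclic backfitting from this start converges to $\hat m$ with probability tending to one.*

## 5. Examples

**Example 1** (*A drifting location*). Let $Z_1(t)$ be normal with continuous location $\mu(t)$ and scale $\sigma$, truncated to $[0,1]$. Then $\log\Theta=(\max\mu-\min\mu)/\sigma^2$. For $\sigma=1/4$, the threshold is crossed when $\mu$ moves by about $0.55\sigma$. A modest drift thus brings a design under Theorem 2.

**Example 2** (*The additive fit as a trap*). This idealized example has jumps and $\int\beta_1^*=0$, but it displays the mechanism exactly. Let $d=1$, let $S=1$ on $[0,1/2)$ and $S=-1$ elsewhere, and take

$$p(t,z)=1+aS(t)S(z),\qquad m(t,z)=S(t)\sin4\pi z,\qquad 0<a<1.$$

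Here $\tau=a$, and the population additive fit is $aS(z)\sin4\pi z$. For $a>1/2$ this fit is a local minimizer of $\|f-m\|$ among all VCAMs. To see this, apply Bessel's inequality to the restrictions of $m$ to the four quadrants and use Lemma 3. The fit reports an effect that is constant in time, although the true effect reverses.

**Example 3** (*Beyond restricted isometry*). For $\theta>1$, let $W$ be the $J\times J$ matrix with $W_{ij}=\theta$ if $j\le i$ and $W_{ij}=1$ otherwise. Its largest odds ratio is $\theta$. The product $\prod_iW_{ii}/W_{i,i+1}$, with cyclic indices, equals $\theta^{J-1}$ and is unchanged by rescaling rows and columns. After any such rescaling, the ratio of the largest to the smallest weight is therefore at least $\theta^{1-1/J}$. For large $J$ the isometry guarantee covers no $\theta>3$, whereas Theorem 3 gives the exact range $\theta\le9$.

## 6. Discussion

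For a single longitudinal covariate, and for covariates that are independent at each time, an odds ratio decides whether all local minimizers of the VCAM criterion can be trusted for all regression functions. This quantity depends only on the design.

The results have limits. The constant 52 has not been optimized, and uniqueness is not claimed under substantial dependence among covariates. The sample problem at $\Theta=9$ is not decided. Theorem 2 is a worst-case statement about the regression function: the one constructed is concentrated on small sets, and its coefficient function changes sign. It would be useful to know how large $\Theta$ must be before the additive start can fail for coefficient functions of one sign.

## Appendix

### A.1. Assumptions

**Assumption 1.** The density $p$ is continuous and positive on $[0,1]^{d+1}$.

**Assumption 2.** Subjects are independent, and the $n_i$ are nonrandom with $1\le n_i\le M$. Given $(T_{ij},\mathbf Z_{ij})$, the response $Y_{ij}$ has mean $m(T_{ij},\mathbf Z_{ij})$ and uniformly bounded variance.

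**Assumption 3.** The spline spaces have bounded orders and bounded mesh ratios, and each number of knots tends to infinity. Also $K_AK_C\log(K_AK_C)/n\to0$.

**Assumption 4.** The functions in (1) are continuous and satisfy (2), and no $\phi_k^*$ vanishes identically.

Assumption 1 adds continuity to the density condition of Zhang et al. (2020), and the growth condition in Assumption 3 is theirs. Dependence within subjects is unrestricted.

Let $\mathcal X$ be the space of square-integrable functions $f_0(t)+\sum_kf_k(t,z_k)$ with $\int f_k\,dz_k=0$. Let $\mathcal M$ be the subset in which each $f_k$, $k\ge1$, is a product $\beta_k\phi_k$. The $d+1$ components are orthogonal under Lebesgue measure, and $\|\cdot\|$ is equivalent to $\|\cdot\|_{L^2}$. By Assumption 3, every square-integrable factor can be approximated in $L^2$ by the corresponding splines.

### A.2. Deterministic lemmas and proof of Theorem 3

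In Lemmas 1 and 2, $t$ ranges over $[0,1]$ with Lebesgue measure or over a finite set with counting measure. A space $V$ of dimension at most two carries inner products $\langle\cdot,\cdot\rangle_t$. They are measurable in $t$, uniformly equivalent to a fixed one, and satisfy $\operatorname{cond}\le\Theta$ for every pair. For independent $x,y\in V$, put

$$R_t=\frac{\|x\|_t}{\|y\|_t},\qquad\rho_t=\frac{\langle x,y\rangle_t}{\|x\|_t\|y\|_t}.$$

Note that $R_s/R_t\le\sqrt\Theta$ for all $s,t$.

**Lemma 1.** *There is a number $\lambda$ such that, for all $t$,*

$$\rho_t^2\le\tau^2+\lambda R_t\rho_t,\qquad|\lambda|R_t\le\sqrt\Theta.$$

**Proof.** Put $a_t=\rho_tR_t$ and $b_t=\rho_t/R_t$. We first show that

$$b_s-b_t\le\tau^2(1/a_s-1/a_t)\qquad\text{if }\rho_s>0>\rho_t.\tag{5}$$

Diagonalize the two inner products simultaneously. Since $\langle x,y\rangle$ changes sign, $x_1y_1$ and $x_2y_2$ are nonzero and have opposite signs. Inequality (5) is unaffected by multiplying $x$, or either inner product, by a positive number. After rescaling and ordering the coordinates, we may thus assume that $y=(1,1)$ and $x=(1,-c)$ with $c>0$, and that the inner products are $\operatorname{diag}(1,\alpha/c)$ and $\operatorname{diag}(1,\gamma/c)$. Then $\alpha<1<\gamma\le\Theta\alpha$, and

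$$b_s-b_t=\frac{(1+c)(\gamma-\alpha)}{(1+c\alpha)(1+c\gamma)},\qquad\frac1{a_s}-\frac1{a_t}=\frac{(1+c)(\gamma-\alpha)}{c(1-\alpha)(\gamma-1)}.$$

Now $(1+c\alpha)(1+c\gamma)\ge c(\sqrt\gamma+\sqrt\alpha)^2$ and $(1-\alpha)(\gamma-1)\le(\sqrt\gamma-\sqrt\alpha)^2$. The quotient of the two displayed quantities is therefore at most $(\sqrt\gamma-\sqrt\alpha)^2/(\sqrt\gamma+\sqrt\alpha)^2\le\tau^2$. This proves (5).

Let $\lambda_-=\sup_{\rho_s>0}(b_s-\tau^2/a_s)$ and $\lambda_+=\inf_{\rho_t<0}(b_t-\tau^2/a_t)$, with the usual conventions for empty sets. By (5), $\lambda_-\le\lambda_+$. Every real $\lambda$ between them satisfies the first assertion, because $a_tb_t=\rho_t^2$. Since $\lambda_-\le1/\inf R$ and $\lambda_+\ge-1/\inf R$, the choice closest to zero satisfies the second. □

**Lemma 2.** *Let $\Theta<9$, let $x,y\in V$ with $x\ne0$, and let $\beta,\beta^*$ and the $V$-valued function $\eta$ be square-integrable. Put $e=\beta x-\beta^*y$ and $g=e+\eta$. Suppose that*

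*(i) $\langle g,x\rangle_t=0$ for almost all $t$;*

*(ii) $\int\beta\langle g,y\rangle_t\,dt=0$;*

*(iii) $\int\{\|hx+\beta y\|_t^2+2h\langle g,y\rangle_t\}\,dt\ge0$ for all square-integrable $h$.*

*Then*

$$\int\|e\|_t^2\,dt\le\Big(\frac{52}{1-4\tau^2}\Big)^2\int\|\eta\|_t^2\,dt.$$

**Proof.** If $y$ is a multiple of $x$, then so is $e$, and (i) gives $\|e\|_t\le\|\eta\|_t$. Assume that $x,y$ are independent, and suppress $t$.

Let $\bar\rho=(1-\rho^2)^{1/2}$. Choose the orthonormal basis $\mathbf i=x/\|x\|$, $\mathbf j$ for which $y=\|y\|(\rho\mathbf i+\bar\rho\mathbf j)$. By (i), $g=-\xi\mathbf j$ for a scalar function $\xi$, so $\langle g,y\rangle=-\xi\bar\rho\|y\|$. The unit vector $\bar\rho\mathbf i-\rho\mathbf j$ is orthogonal to $y$. Its inner product with $e=g-\eta$ gives

$$\beta\bar\rho\|x\|=\rho\xi+\zeta,\qquad|\zeta|\le\|\eta\|.$$

Condition (ii) becomes

$$\int R^{-1}\xi(\rho\xi+\zeta)\,dt=0.\tag{6}$$

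In (iii), choose $h$ so that $h\|x\|+\beta\rho\|y\|=\xi\bar\rho/R$. The integrand is then

$$R^{-2}\{-\bar\rho^2\xi^2+2\rho\xi(\rho\xi+\zeta)+(\rho\xi+\zeta)^2\},$$

and hence

$$\int R^{-2}\{(4\rho^2-1)\xi^2+4\rho\xi\zeta+\zeta^2\}\,dt\ge0.\tag{7}$$

Put $A^2=\int\xi^2R^{-2}dt$ and $B^2=\int\zeta^2R^{-2}dt$. Lemma 1 and (6) give

$$\int R^{-2}\rho^2\xi^2dt\le\tau^2A^2-\int R^{-2}(\lambda R)\,\xi\zeta\,dt\le\tau^2A^2+3AB.$$

With (7), this yields $(1-4\tau^2)A^2\le16AB+B^2$, so $A\le17B/(1-4\tau^2)$. As $R$ varies by a factor of at most 3, the $L^2$ norm of $\xi$ is at most $51/(1-4\tau^2)$ times that of $\zeta$. Finally, $\|e\|\le|\xi|+\|\eta\|$. □

The next lemma is the asymmetric form of the example in Zhu et al. (2018).

**Lemma 3.** *Let $\theta>3$, $w_{11}=w_{22}=\theta$, $w_{12}=w_{21}=1$, and $\delta=(\theta-1)/(\theta+1)$. Among $2\times2$ matrices of rank at most one, $F(X)=\sum_{i,j}w_{ij}(X_{ij}-1)^2$ has a strict local minimum at $X^\dagger_{ij}=(-1)^{i+j}\delta$.*

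**Proof.** Nearby rank-one matrices have entries $X^\dagger_{ij}\exp(\xi_{ij})$ with $\xi_{11}+\xi_{22}=\xi_{12}+\xi_{21}$. At $\xi=0$, the partial derivatives of $F$ are $-2\theta\delta(1-\delta)$ for diagonal entries and $2\delta(1+\delta)$ for the others. Since $\theta(1-\delta)=1+\delta$, the linear term vanishes under the constraint. The Hessian is diagonal, with entries $2\theta\delta(2\delta-1)$ and $2\delta(2\delta+1)$. These are positive because $\delta>1/2$. □

**Proof of Theorem 3.** Suppose that $\operatorname{cond}(A_1,A_2)=\theta^2>9$. By a change of basis and a rescaling of $u_2$, we may take $A_1$ and $A_2$ to be diagonal, with first two entries $(\theta,1)$ and $(1,\theta)$. Let $u^*$ and $v^*$ both have the form $(1,1,0,\dots,0)$. Dropping nonnegative terms gives

$$G(u,v)\ge F\{(u_iv_j)_{i,j\le2}\},$$

with equality at $u=\delta(1,-1,0,\dots,0)$, $v=(1,-1,0,\dots,0)$. By Lemma 3 this point is a local minimizer, and its value is positive.

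Suppose next that all condition numbers are below 9, and let $(u,v)$ be a local minimizer. If $v\ne0$, the first- and second-order conditions along the directions $(h,0)$ and $(h,v^*)$ give (i)–(iii) with $x=v$, $y=v^*$ and $\eta=0$. Hence $G(u,v)=0$. If $v=0$, the second-order condition along $(h,\psi)$ is affine in $h$. Its linear part must vanish for every $\psi$, which again gives $G(u,v)=0$.

Finally, let the largest condition number be 9, and suppose that a local minimizer has positive value. The argument for $v=0$ and condition (i) show that $v$ and $v^*$ are independent. The rational function $P(c)=\min_{u'}G(u',v+cv^*)$ has a local minimum at $0$, because the minimizing $u'$ is unique and continuous in $c$. This minimum is strict, since $P(0)>0$ and $P(c)\to0$ as $c\to\infty$.

Replace each $A_t$ by $A_t^{1-\varepsilon}$. By operator monotonicity of fractional powers, all condition numbers are then at most $9^{1-\varepsilon}$. For small $\varepsilon>0$, the new profile still has a local minimum of positive value at some $c$ near $0$. There (i)–(iii) hold with $x=v+cv^*$, $y=v^*$ and $\eta=0$, contradicting Lemma 2.

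The statement about weights is the case of diagonal $A_t$. □

### A.3. Proofs of Theorem 1 and the corollaries

**Lemma 4.** *Under Assumptions 1–4 there is a sequence $\epsilon_n=o_p(1)$ such that, for all $f,g\in\mathcal X_n$,*

$$|\langle f,g\rangle_n-\langle f,g\rangle|\le\epsilon_n\|f\|\|g\|,\qquad|\langle Y,g\rangle_n-\langle m,g\rangle|\le\epsilon_n\|g\|.$$

**Proof.** Each component of $f\in\mathcal X_n$ is a polynomial of bounded degree on cells whose area is at least a constant times $(K_AK_C)^{-1}$. Hence $\sup f^2\le CK_AK_C\|f\|^2$. An orthonormal basis $\mathbf b$ of $\mathcal X_n$, of length $D=O(K_AK_C)$, therefore satisfies $|\mathbf b|^2\le CK_AK_C$.

The matrices $N^{-1}\sum_j\mathbf b\mathbf b^\top(T_{ij},\mathbf Z_{ij})$, $i=1,\dots,n$, are independent and positive semidefinite. Their norms are at most $L=CMK_AK_C/n$, and their expectations sum to $I$. By the matrix Chernoff inequality (Tropp, 2012), their sum differs from $I$ in operator norm by more than $\varepsilon\in(0,1)$ with probability at most $2D\exp\{-\varepsilon^2/(3L)\}$. This tends to zero, which proves the first bound.

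The second bound follows from

$$E|\langle Y,\mathbf b\rangle_n-\langle m,\mathbf b\rangle|^2\le MN^{-2}\sum_{i,j}E\{Y_{ij}^2|\mathbf b(T_{ij},\mathbf Z_{ij})|^2\}=O(D/n).\qquad\square$$

Consequently, uniformly over $f,g\in\mathcal X_n$,

$$|\langle f-Y,g\rangle_n-\langle f-m,g\rangle|\le\epsilon_n(1+\|f\|)\|g\|,\tag{8}$$

$$Q_n(f)-Q_n(0)=\|f-m\|^2-\|m\|^2+O(\epsilon_n)(1+\|f\|^2).\tag{9}$$

When $\epsilon_n<1$, the criterion is coercive on $\mathcal X_n$ and attains its minimum on the closed set $\mathcal M_n$. Since $\mathcal M_n$ contains a sequence converging to $m$, (9) shows that global minimizers are consistent for every design.

**Lemma 5.** *Under Assumptions 1–4 there is an $r>0$ such that, with probability tending to one, all stationary points whose fits lie within distance $r$ of $m$ have the same fit.*

**Proof.** Let $f,f'$ be two such fits, with components $f_k=\beta_k\phi_k$ and $f_k'=\beta_k'\phi_k'$. For small $r$, Assumption 4 ensures that $\|f_k\|_{L^2}$ is bounded away from zero and that $D_k=\|f_k'-f_k\|_{L^2}\le\|f_k\|_{L^2}/2$.

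Write $\beta_k'=c\beta_k+\beta_k^\perp$ and $\phi_k'=c'\phi_k+\phi_k^\perp$, orthogonally in $L^2$. Then

$$f_k'-f_k=(cc'-1)\beta_k\phi_k+c\,\beta_k\phi_k^\perp+c'\beta_k^\perp\phi_k+\beta_k^\perp\phi_k^\perp$$

is an orthogonal sum. Its first term shows that $cc'\ge1/2$. The product of the norms of the two middle terms is at most $D_k^2/2$. Together these give $\|\beta_k^\perp\phi_k^\perp\|_{L^2}\le D_k^2/\|f_k\|_{L^2}$.

By stationarity, $f-Y$ is empirically orthogonal to the first three terms and to $\mathcal B_0$. Thus (8) gives

$$|\langle f-Y,f-f'\rangle_n|\le C(r+\epsilon_n)\|f-f'\|^2.$$

Adding the same bound with $f$ and $f'$ exchanged gives $\|f-f'\|_n^2\le2C(r+\epsilon_n)\|f-f'\|^2$. For small $r$ and $\epsilon_n$, Lemma 4 forces $f=f'$. □

**Proof of Theorem 1.** A global minimizer is second-order stationary. By Lemma 5, it therefore suffices to show that all second-order stationary fits converge to $m$, uniformly in probability. Normalization is then possible because $\int\hat\beta_k(t)\hat\phi_k\,dt$ converges to $\phi_k^*\ne0$.

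We prove a deterministic statement that implies this convergence. Along any sequence of data sets with $n\to\infty$ and $\epsilon_n\to0$, every sequence $f_n$ of second-order stationary fits has a subsequence converging to $m$.

*Step 1: optimality conditions.* Fix $k\ge1$. For $h_0\in\mathcal B_0$, $h\in\mathcal B_k$ and $\psi\in\mathcal N_k$, put $\Delta=h_0+h\phi_{nk}+\beta_{nk}\psi$. Then

$$\langle f_n-Y,\Delta\rangle_n=0,\qquad\|\Delta\|_n^2+2\langle f_n-Y,h\psi\rangle_n\ge0.\tag{10}$$

If $\phi_{nk}=0$, then $\Delta$ does not involve $h$, so $\langle f_n-Y,h\psi\rangle_n=0$ for all $h$ and $\psi$ (compare Ha et al., 2020). In that case (10) remains valid if we replace $\beta_{nk}$ by zero and $\phi_{nk}$ by any unit vector of $\mathcal N_k$. We may therefore assume that $\|\phi_{nk}\|_{L^2}=1$ for all $k$. Also $\langle f_n-Y,f_n\rangle_n=0$, so $\|f_n\|$ is bounded by (8).

*Step 2: reduction to planes.* Choose $\phi^*_{nk}\in\mathcal N_k$ converging to $\phi_k^*$. Choose $\omega_{nk}\in\mathcal N_k$ so that $\mathbf v_{nk}=(\phi_{nk},\omega_{nk})$ is orthonormal in $L^2$ and its span contains $\phi^*_{nk}$. In this basis $\phi_{nk}$ has coordinates $x=(1,0)^\top$. Along a subsequence, the coordinates of $\phi^*_{nk}$ converge to some $y_k$.

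Let $\mathbf v_n=(1,\mathbf v_{n1},\dots,\mathbf v_{nd})^\top$, whose entries are orthonormal in $L^2([0,1]^d)$, and put

$$\Gamma_n(t)=\int\mathbf v_n\mathbf v_n^\top\,p(t,\mathbf z)\,d\mathbf z.$$

The eigenvalues of $\Gamma_n(t)$ lie in $[\min p,\max p]$. The operator norm of $\Gamma_n(t)-\Gamma_n(s)$ is at most $\sup_{\mathbf z}|p(t,\mathbf z)-p(s,\mathbf z)|$. By the Arzelà–Ascoli theorem, $\Gamma_n\to\Gamma$ uniformly along a further subsequence.

Let $\boldsymbol\beta_n=(\beta_{n0},\dots,\beta_{nd})^\top$, and define the constant matrix $H$ by $H\boldsymbol\beta=(\beta_0,\beta_1x,\dots,\beta_dx)$. Put $\mathbf a^*=(\beta_0^*,\beta_1^*y_1,\dots,\beta_d^*y_d)$. Then $f_n=(H\boldsymbol\beta_n)^\top\mathbf v_n$ and $\|m-\mathbf a^{*\top}\mathbf v_n\|\to0$. By (8) and (10),

$$\int\mathbf h^\top H^\top\Gamma(H\boldsymbol\beta_n-\mathbf a^*)\,dt=o(1)\|\mathbf h\|_{L^2}$$

uniformly over $\mathbf h\in\prod_k\mathcal B_k$. Put $\boldsymbol\beta=(H^\top\Gamma H)^{-1}H^\top\Gamma\mathbf a^*$, and take splines $\tilde{\boldsymbol\beta}_n\to\boldsymbol\beta$. The choice $\mathbf h=\boldsymbol\beta_n-\tilde{\boldsymbol\beta}_n$ shows that $\boldsymbol\beta_n\to\boldsymbol\beta$ in $L^2$.

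*Step 3: the limiting problem.* We can now pass to the limit in (10), using Lemma 4. We take $\psi=\phi_{nk}^*$ or $\psi=0$, and approximate arbitrary $h_0,h\in L^2$ by splines.

The first-order condition for $h_0$ says that the first coordinate of $\Gamma(H\boldsymbol\beta-\mathbf a^*)$ vanishes. The remaining coordinates then equal $\Sigma e$. Here $\Sigma$ is the Schur complement of the first diagonal entry of $\Gamma$, and $e=(e_1,\dots,e_d)$ with $e_k=\beta_kx-\beta_k^*y_k$. Minimizing the second-order condition over $h_0$ likewise replaces $\Gamma$ by $\Sigma$.

Let $\Sigma_k$ be the $2\times2$ diagonal blocks of $\Sigma$. For each $k$, conditions (i)–(iii) of Lemma 2 thus hold with inner products $\Sigma_k(t)$ and

$$g_k=\Sigma_k^{-1}(\Sigma e)_k,\qquad\eta_k=g_k-e_k.$$

The form $\Sigma_k(t)$ is the limit of the forms

$$\psi\mapsto\min_c\int\{\psi(z)-c\}^2q_k(t,z)\,dz$$

on the span of $\mathbf v_{nk}$. By (3), the ratio $q_k(s,z)/q_k(t,z)$ varies with $z$ by a factor of at most $\Theta$. Hence $\operatorname{cond}\{\Sigma_k(s),\Sigma_k(t)\}\le\Theta$.

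Similarly, $\Sigma(t)$ is the limit of the covariance matrices of $(\mathbf v_{n1},\dots,\mathbf v_{nd})$ given $T=t$, multiplied by the density of $T$. With $\Lambda=\operatorname{diag}(\Sigma_1,\dots,\Sigma_d)$, (4) shows that $\Lambda^{-1/2}(\Sigma-\Lambda)\Lambda^{-1/2}$ has norm at most $\kappa$. Therefore $\eta^\top\Lambda\eta\le\kappa^2e^\top\Lambda e$. Summing Lemma 2 over $k$ gives

$$\int e^\top\Lambda e\,dt\le\Big(\frac{52\kappa}{1-4\tau^2}\Big)^2\int e^\top\Lambda e\,dt.$$

Thus $e=0$. The condition for $h_0$ then gives $\beta_0=\beta_0^*$, so $f_n\to m$. □

**Proof of Corollary 1.** Work on the event where $\epsilon_n<1$ and the uniqueness conclusion of Theorem 1 holds. The values of $Q_n$ decrease to a limit, so the fits and the rescaled coefficients are bounded. Suppose that a limit point of the coefficients were not second-order stationary. Then one of the two line searches would lower $Q_n$ by a fixed amount at all nearby iterates, which is impossible. Every limit point therefore has fit $\hat m$. □

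**Proof of Corollary 2.** By (9), the pilot is consistent. The start is the nearest point to it in $\mathcal M_n$ under $\|\cdot\|_{L^2}$, so it is consistent too. By (9) again, with probability tending to one, $\hat m$ and all iterates lie within the distance $r$ of Lemma 5.

Each step is an orthogonal projection for $\|\cdot\|_n$, so the squared step lengths are summable and the steps tend to zero. After a step, the residual is orthogonal to the subspace just updated. These subspaces depend continuously on the fit, because its components stay away from zero. Every limit point is therefore stationary, and equals $\hat m$ by Lemma 5. □

### A.4. Proof of Theorem 2

*Step 1: construction.* Suppose that the first covariate has an odds ratio above 9, and write $q=q_1$. By continuity, there are $t_1\ne t_2$ and $u_1\ne u_2$ in $(0,1)$, and positive numbers $\alpha_i,\gamma_j$, such that

$$q(t_i,u_j)=\alpha_i\gamma_jw_{ij},$$

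where $w$ is the matrix of Lemma 3 for some $\theta>3$. Let $\bar q(z)=\int q(t,z)\,dt$. Define $c_1,c_2$ by

$$\gamma_j\sum_ic_iw_{ij}=(-1)^{j+1}\varepsilon\,\bar q(u_j)\qquad(j=1,2),\tag{11}$$

with $\varepsilon>0$ fixed so small that $|c_i|\le\alpha_i^{1/2}$.

For small $\ell$, let $\chi_i$ be supported on $[t_i,t_i+\ell]$ and take the values $\pm(\alpha_i\ell)^{-1/2}$ there, with $\alpha_i\int\chi_i=c_i\ell^{1/2}$. Let $\psi_j$ be supported on $[u_j,u_j+\ell]$ and take the values $\pm(\gamma_j\ell)^{-1/2}$ there, with $\int\psi_j=0$. These functions have bounded $L^2$ norms and $L^1$ norms of order $\ell^{1/2}$. Put

$$m_\ell=\{\chi_1(t)+\chi_2(t)\}\{\psi_1(z_1)+\psi_2(z_1)\},\qquad X_{ij}(f)=\alpha_i\gamma_j\int f\chi_i\psi_j\,dt\,d\mathbf z.$$

All entries of $X(m_\ell)$ equal one. For $f\in\mathcal M$, the matrix $X(f)$ has rank at most one, since only $\beta_1\phi_1$ contributes. In Steps 2 and 3, limits are taken as $\ell\to0$.

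*Step 2: a barrier.* Uniformly over $f\in\mathcal X$,

$$\langle f,\chi_i\psi_j\rangle=w_{ij}X_{ij}(f)+o(1)\|f\|.$$

For the component $f_1$ this follows from the continuity of $q$. Each other component is free of $z_1$ and contributes $O(\|\psi_j\|_{L^1})\|f\|$.

The four functions $\chi_i\psi_j$ have disjoint supports, and $\|\chi_i\psi_j\|^2\to w_{ij}$. Bessel's inequality applied to $f-m_\ell$ therefore gives

$$\|f-m_\ell\|^2\ge\{1-o(1)\}F\{X(f)\}.\tag{12}$$

By Lemma 3, we can fix a small $r_0>0$ such that the minimum of $F$ over rank-one matrices at distance $r_0$ from $X^\dagger$ exceeds $F(X^\dagger)$. We take $r_0$ smaller than the distance from $X^\dagger$ to the matrix of ones. Let

$$U=\{f\in\mathcal X:\ |X(f)-X^\dagger|<r_0\}.$$

*Step 3: the additive fit.* Let $g=g_0(t)+\sum_kg_k(z_k)$ with $\int g_k=0$ for $k\ge1$. Consider the contributions of these terms to $\langle m_\ell,g\rangle$.

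- A term with $k\ge2$ contributes $O(\ell)\|g\|$, by the $L^1$ bounds.
- The term $g_0$ contributes $o(\ell^{1/2})\|g\|$, because $\int\psi_j=0$ implies $\sup_t|\int\psi_j(z)q(t,z)\,dz|=o(\ell^{1/2})$.
- By continuity of $q$, the term $g_1$ contributes $\ell^{1/2}\sum_{i,j}c_iw_{ij}\gamma_j\int\psi_jg_1+o(\ell^{1/2})\|g\|$.

In the same way, $\langle\psi_j,g\rangle=\bar q(u_j)\int\psi_jg_1+o(1)\|g\|$. Hence (11) gives

$$\langle m_\ell-\varepsilon\ell^{1/2}(\psi_1-\psi_2),\,g\rangle=o(\ell^{1/2})\|g\|$$

uniformly over additive $g$.

Let $\phi^\circ(m)$ denote the $z_1$-component of the projection of $m$ onto the additive functions. This is a bounded linear function of $m$, and we have shown that

$$\phi^\circ(m_\ell)=\varepsilon\ell^{1/2}\{\psi_1-\psi_2+o(1)\}\quad\text{in }L^2.$$

Put $b=\delta(\chi_1-\chi_2)/(\varepsilon\ell^{1/2})$. Then $X\{b\phi^\circ(m_\ell)\}\to X^\dagger$ and $\|b\phi^\circ(m_\ell)-m_\ell\|^2\to F(X^\dagger)$. By (12), for a fixed small $\ell$ and $m=m_\ell$,

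$$b\phi^\circ(m)\in U,\qquad m\notin\bar U,\qquad\|b\phi^\circ(m)-m\|<\inf_{f\in\mathcal M\cap\partial U}\|f-m\|.\tag{13}$$

With $b$ and $U$ fixed, (13) is stable under small $L^2$ perturbations of $m$. We may therefore approximate all factors by polynomials, with $\int\beta_k\ne0$, $\int\phi_k=0$ and $\phi_k\ne0$, and rescale to satisfy (2). For $k\ge2$ the products are taken close to zero. This defines the regression function $m$ of the theorem. Let $c>0$ be its distance from $U$.

*Step 4: the sample.* The additive spline space lies in $\mathcal X_n$. By (9), the additive least squares fit converges in probability to the additive projection of $m$. In particular, $\hat\phi_1^{\rm ini}\to\phi^\circ(m)$. Take $b_n\in\mathcal B_1$ converging to $b$, and put $g_n=b_n\hat\phi_1^{\rm ini}$. By (9) and (13), with probability tending to one,

$$g_n\in U,\qquad Q_n(g_n)<\inf_{f\in\mathcal M_n\cap\partial U}Q_n(f).\tag{14}$$

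The minimum of $Q_n$ over $\mathcal M_n\cap\bar U$ is then attained in $U$. This gives a local minimizer at distance at least $c$ from $m$ and proves (a).

The second stage of the additive start minimizes $Q_n$ over a linear subspace of $\mathcal M_n$ that contains $g_n$. Each later step minimizes $Q_n$ over an affine subset of $\mathcal M_n$ that contains the current fit. By convexity on these sets, $g_n$ and the successive fits are joined by a polygonal path in $\mathcal M_n$ on which $Q_n\le Q_n(g_n)$. By (14), this path cannot meet $\partial U$, so every fit lies in $U$. This proves (b). Consistency of the global minimizer was shown after (9). □

## References

Birkhoff, G., 1957. Extensions of Jentzsch's theorem. Trans. Amer. Math. Soc. 85, 219–227.

Došlá, Š., 2009. Conditions for bimodality and multimodality of a mixture of two unimodal densities. Kybernetika 45, 279–292.

Gillis, N., Glineur, F., 2011. Low-rank matrix approximation with weights or missing data is NP-hard. SIAM J. Matrix Anal. Appl. 32, 1149–1165.

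Ha, W., Liu, H., Barber, R.F., 2020. An equivalence between critical points for rank constraints versus low-rank factorizations. SIAM J. Optim. 30, 2927–2955.

Hu, L., Huang, T., You, J., 2021. Robust inference in varying-coefficient additive models for longitudinal/functional data. Statist. Sinica 31, 773–796.

Kemperman, J.H.B., 1991. Mixtures with a limited number of modal intervals. Ann. Statist. 19, 2120–2144.

McRae, A.D., 2026. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146.

McRae, A.D., Zhang, R.Y., 2026. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 389–434.

Yule, G.U., 1912. On the methods of measuring association between two attributes. J. R. Stat. Soc. 75, 579–652.

Zhang, H., Yalcin, B., Lavaei, J., Sojoudi, S., 2022. A new complexity metric for nonconvex rank-one generalized matrix completion. arXiv:2204.02364.

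Zhang, R.Y., Sojoudi, S., Lavaei, J., 2019. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. J. Mach. Learn. Res. 20 (114), 1–34.

Zhang, X., Wang, J.-L., 2015. Varying-coefficient additive models for functional data. Biometrika 102, 15–32.

Zhang, X., Zhong, Q., Wang, J.-L., 2020. A new approach to varying-coefficient additive models with longitudinal covariates. Comput. Statist. Data Anal. 145, 106912.

Zhu, Z., Li, Q., Tang, G., Wakin, M.B., 2018. Global optimality in low-rank matrix optimization. IEEE Trans. Signal Process. 66, 3614–3628.
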